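# A SHORT PROOF OF THE AMISE FORMULA FOR MULTIVARIATE NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

Wand (1992) found a closed form for the asymptotic mean integrated squared error of a kernel density estimator with a full window width matrix, when the target is a finite mixture of nonsingular normal densities. We give a short proof of this formula, in every dimension and under the original assumptions. The proof uses the convolution formula for normal densities and the product rule for a single scalar differential operator. It needs no moments of quadratic forms, Hermite polynomials, Kronecker products or derivatives with respect to matrices.

KEYWORDS: Density estimation, mean integrated squared error, normal mixture, product rule, window width matrix.

## 1. INTRODUCTION

Normal mixtures are standard test cases for kernel density estimators, since they take a wide variety of shapes and their error criteria can be computed without numerical integration. Marron & Wand (1992) exploited this in one dimension, and Wand & Jones (1993) used it to compare smoothing parameterizations in two. For the $d$-dimensional estimator with an unrestricted window width matrix $H$, introduced by Deheuvels (1977), the basic result is Theorem 1 of Wand (1992). It expresses the asymptotic mean integrated squared error (AMISE) through traces of $d\times d$ matrices.

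Two routes to this result are available in the literature. The original one writes the integrated squared bias in terms of the covariance of two noncentral quadratic forms in a normal vector. The later one moves all derivatives onto a single normal density (Aldershof, Marron, Park & Wand, 1995; Wand & Jones, 1995) and evaluates them with the vector Hermite polynomials of Holmquist (1996). This second route was developed by Chacón, Duong & Wand (2011) and Chacón & Duong (2015), and it also covers the estimation of density derivatives.

Our aim is to show that neither piece of machinery is needed. The leading bias term is a multiple of $Lf$, where $L$ is a scalar second order differential operator. We keep the known first step of the later route, which reduces the problem to applying $L$ twice to a normal density. The first application multiplies the density by a quadratic polynomial, and the second is then one line of the product rule. That line already has the form required by the theorem. We have not seen the formula derived in this way, although the formula and the tools are all known.

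The estimator and the theorem are set out in Section 2. Section 3 compares the proof with earlier derivations and Section 4 works out two special cases. Proofs are collected in the appendix.

## 2. THE ASYMPTOTIC ERROR

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$. For a symmetric positive definite $d\times d$ matrix $H$ with determinant $|H|$, put

$$\hat f(x;H)=n^{-1}\sum_{i=1}^nK_H(x-X_i),\qquad K_H(x)=|H|^{-1/2}K(H^{-1/2}x).$$

Integrals without limits are over $\mathbb R^d$. We assume throughout that $K$ is a probability density with finite second moments and that

$$\int zK(z)\,dz=0,\qquad \int zz^TK(z)\,dz=\mu_2(K)I,\qquad R(K)=\int K(z)^2\,dz<\infty .$$

These conditions hold for every square integrable, spherically symmetric density with finite second moments, which is the setting of Wand (1992).

### 2.1. The Error Criterion

Write $D_g$ for the gradient and $G_g$ for the Hessian matrix of a function $g$, and define the operator $L$ by

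$$Lg(x)=\operatorname{tr}\{HG_g(x)\}=\sum_{i=1}^d\sum_{j=1}^dH_{ij}\frac{\partial^2g(x)}{\partial x_i\,\partial x_j}.$$

For $f$ with square integrable second derivatives, the AMISE is by definition

$$\operatorname{AMISE}\{\hat f(\cdot;H)\}=n^{-1}R(K)|H|^{-1/2}+\tfrac14\mu_2(K)^2\int\{Lf(x)\}^2\,dx. \tag{2.1}$$

The problem is to evaluate the integral in (2.1).

### 2.2. Normal Mixture Densities

Let $\phi_\Sigma(x)=(2\pi)^{-d/2}|\Sigma|^{-1/2}\exp(-\frac12x^T\Sigma^{-1}x)$, and suppose that

$$f(x)=\sum_{l=1}^kw_l\,\phi_{\Sigma_l}(x-\mu_l), \tag{2.2}$$

where the $w_l$ are positive with sum one, the $\mu_l$ lie in $\mathbb R^d$ and the $\Sigma_l$ are symmetric positive definite. With $\delta_{ll'}=\mu_l-\mu_{l'}$, set

$$A_{ll'}=(\Sigma_l+\Sigma_{l'})^{-1},\qquad B_{ll'}=A_{ll'}(I-2\delta_{ll'}\delta_{ll'}^TA_{ll'}),\qquad C_{ll'}=A_{ll'}(I-\delta_{ll'}\delta_{ll'}^TA_{ll'}).$$

**THEOREM 1** (Wand, 1992). *For $f$ of the form (2.2) and every symmetric positive definite $H$,*

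$$
\begin{aligned}
\operatorname{AMISE}\{\hat f(\cdot;H)\}={}&n^{-1}R(K)|H|^{-1/2}+\tfrac14\mu_2(K)^2\sum_{l=1}^k\sum_{l'=1}^kw_lw_{l'}\,\phi_{\Sigma_l+\Sigma_{l'}}(\delta_{ll'})\\
&\times\{2\operatorname{tr}(HA_{ll'}HB_{ll'})+\operatorname{tr}^2(HC_{ll'})\}.
\end{aligned}
$$

The new proof opens the appendix.

Theorem 1 is an exact identity for the quantity (2.1). Its statistical meaning comes from the following standard approximation to $\operatorname{MISE}\{\hat f(\cdot;H)\}=E\int\{\hat f(x;H)-f(x)\}^2dx$ (see e.g. Wand & Jones, 1995, Chapter 4). The approximation plays no part in the proof of Theorem 1. We include the usual argument for it in the appendix so that the account is self-contained.

**PROPOSITION 1.** *Let $f$ be of the form (2.2), and let $H=H_n$ be symmetric positive definite with entries tending to zero as $n\to\infty$. Then*

$$\operatorname{MISE}\{\hat f(\cdot;H)\}=\operatorname{AMISE}\{\hat f(\cdot;H)\}+O(n^{-1})+o\{\operatorname{tr}^2(H)\}.$$

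## 3. COMPARISON WITH EARLIER DERIVATIONS

Every derivation has to evaluate

$$\int (L\phi_\Sigma)(x-\mu)\,(L\phi_{\Sigma'})(x-\mu')\,dx \tag{3.1}$$

for a pair of mixture components.

### 3.1. Quadratic Forms

Wand (1992) differentiates first and integrates afterwards. The product of the two densities is rewritten as a multiple of a third normal density, with covariance matrix $\Sigma(\Sigma+\Sigma')^{-1}\Sigma'$ and a matrix-weighted mean. Then (3.1) becomes the expectation of a product of two quadratic polynomials with different centres. This is found from a formula for the covariance of quadratic forms. Further matrix algebra is needed to show that $\Sigma$ and $\Sigma'$ enter the answer only through their sum.

### 3.2. Hermite Polynomials

Integrating first shows at once that (3.1) equals $(L^2\phi_S)(\mu-\mu')$, where $S=\Sigma+\Sigma'$. Identities of this kind appear in Aldershof *et al.* (1995), Wand & Jones (1995, Appendix C) and Chacón *et al.* (2011). The device of obtaining Gaussian integrals by differentiating with respect to the centres goes back at least to Boys (1950). We use this step unchanged.

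The remaining work lies in $L^2\phi_S$. In the framework of Chacón *et al.* (2011) and Chacón & Duong (2015), Holmquist's formula for the vector of all fourth derivatives gives

$$
\begin{aligned}
L^2\phi_S(x)={}&\phi_S(x)\{(\operatorname{vec}H)^{\otimes2}\}^T(S^{-1})^{\otimes4}\,\mathcal S_{d,4}\\
&\times\{x^{\otimes4}-6x^{\otimes2}\otimes\operatorname{vec}S+3(\operatorname{vec}S)^{\otimes2}\},
\end{aligned}
$$

where $\mathcal S_{d,4}$ is the $d^4\times d^4$ symmetrizer matrix, an average over 24 permutations. To reach the traces in Theorem 1 one can carry out this contraction. Alternatively, one can identify Hermite polynomials with normal moments having a formally negative definite covariance matrix, and then quote the second moment of a quadratic form. Either way, a general theorem on Gaussian derivatives is followed by a separate calculation.

### 3.3. The Product Rule

Our proof replaces both the general theorem and the calculation by the single display (A.4). As in the usual recurrence for Hermite polynomials, we differentiate a polynomial times a normal density. The saving comes from contracting with $H$ before differentiating again, so that no array of third or fourth derivatives is ever formed. Only the gradient and Hessian of a normal density and of a quadratic polynomial are computed.

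The proof also explains the shape of the formula. The term $\operatorname{tr}^2(HC_{ll'})$ arises when the second $L$ acts on the density alone. The term $2\operatorname{tr}(HA_{ll'}HB_{ll'})$ collects the other two terms of the product rule.

## 4. EXAMPLES

First take $d=1$ and $H=h^2$. For a pair of components with variances $\sigma_l^2$ and $\sigma_{l'}^2$, put $s^2=\sigma_l^2+\sigma_{l'}^2$ and $y=\delta_{ll'}/s$. The factor in braces in Theorem 1 is then

$$h^4s^{-4}\{2(1-2y^2)+(1-y^2)^2\}=h^4s^{-4}(y^4-6y^2+3),$$

and we recognize the fourth Hermite polynomial of the univariate theory.

Next let $d$ be arbitrary, let $f$ be the $N(\mu,\Sigma)$ density and let $K=\phi_I$. Here $A_{11}=B_{11}=C_{11}=\frac12\Sigma^{-1}$, $R(K)=(4\pi)^{-d/2}$ and $\mu_2(K)=1$. Hence

$$(4\pi)^{d/2}\operatorname{AMISE}\{\hat f(\cdot;H)\}=n^{-1}|H|^{-1/2}+\tfrac1{16}|\Sigma|^{-1/2}\{2\operatorname{tr}(H\Sigma^{-1}H\Sigma^{-1})+\operatorname{tr}^2(H\Sigma^{-1})\},$$

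in agreement with Section 2.2 of Wand (1992).

## APPENDIX

### Proof of Theorem 1

If $X\sim N(\mu,\Sigma)$ and $X'\sim N(\mu',\Sigma')$ are independent, then $X-X'\sim N(\mu-\mu',\Sigma+\Sigma')$. Evaluating the density of $X-X'$ at zero gives

$$\int\phi_\Sigma(x-\mu)\,\phi_{\Sigma'}(x-\mu')\,dx=\phi_{\Sigma+\Sigma'}(\mu-\mu'). \tag{A.1}$$

Apply $L$ to (A.1), once in the variable $\mu$ and once in the variable $\mu'$. No signs appear, because every term of $L$ has order two. We may differentiate under the integral sign, since for bounded $\mu,\mu'$ each derivative of the integrand is at most a constant times $\exp(-cx^Tx)$ in absolute value, for some $c>0$. The result is that (3.1) equals $(L^2\phi_{\Sigma+\Sigma'})(\mu-\mu')$. Summing over pairs of components in (2.2),

$$\int\{Lf(x)\}^2\,dx=\sum_{l=1}^k\sum_{l'=1}^kw_lw_{l'}\,(L^2\phi_{\Sigma_l+\Sigma_{l'}})(\delta_{ll'}). \tag{A.2}$$

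Fix $(l,l')$, drop these subscripts, and write $\phi=\phi_{\Sigma_l+\Sigma_{l'}}$. Then $D_\phi=-Ax\,\phi$ and $G_\phi=(Axx^TA-A)\phi$, so

$$L\phi=q\phi,\qquad\text{where}\quad q(x)=x^TAHAx-\operatorname{tr}(HA). \tag{A.3}$$

The quadratic $q$ has $D_q=2AHAx$ and $Lq=2\operatorname{tr}(HAHA)$. Since $H$ is symmetric, the product rule gives

$$
\begin{aligned}
L^2\phi=L(q\phi)&=q\,L\phi+2D_q^THD_\phi+\phi\,Lq\\
&=\{q^2-4x^TAHAHAx+2\operatorname{tr}(HAHA)\}\,\phi .
\end{aligned}\tag{A.4}
$$

By the definitions of $C$ and $B$,

$$\operatorname{tr}(HC)=-q(\delta),\qquad \operatorname{tr}(HAHB)=\operatorname{tr}(HAHA)-2\delta^TAHAHA\delta .$$

So at $x=\delta$ the braces in (A.4) equal $\operatorname{tr}^2(HC)+2\operatorname{tr}(HAHB)$. Substitution into (A.2) and (2.1) proves the theorem. ∎

### Proof of Proposition 1

Let $\|\cdot\|$ denote the $L_2(\mathbb R^d)$ norm, with the Frobenius norm taken pointwise for matrix-valued functions. The MISE is the integrated variance plus $\|b\|^2$, where $b=K_H*f-f$ is the bias. By independence,

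$$\int\operatorname{Var}\hat f(x;H)\,dx=n^{-1}R(K)|H|^{-1/2}-n^{-1}\|K_H*f\|^2 .$$

The last term is $O(n^{-1})$, because $\|K_H*f\|\le\|f\|$.

For the bias, write $u=H^{1/2}z$. Taylor's formula with integral remainder and the moment conditions on $K$ give

$$b(x)-\tfrac12\mu_2(K)Lf(x)=\int\!\!\int_0^1(1-t)K(z)\,u^T\{G_f(x-tu)-G_f(x)\}u\,dt\,dz .$$

The entries of $G_f$ are square integrable, so $\omega(v)=\|G_f(\cdot-v)-G_f\|$ is bounded and tends to zero as $v\to0$. Since $u^Tu\le z^Tz\operatorname{tr}(H)$, Minkowski's inequality yields

$$\|b-\tfrac12\mu_2(K)Lf\|\le\operatorname{tr}(H)\int\!\!\int_0^1z^Tz\,K(z)\,\omega(tH^{1/2}z)\,dt\,dz .$$

The right side is $o\{\operatorname{tr}(H)\}$ by dominated convergence. Also $\|Lf\|\le\operatorname{tr}(H)\|G_f\|$. Therefore

$$\|b\|^2=\tfrac14\mu_2(K)^2\|Lf\|^2+o\{\operatorname{tr}^2(H)\},$$

and adding the integrated variance completes the proof. ∎
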